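\documentclass[12pt,a4paper]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\EV}{\mathcal{EV}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\renewcommand{\vec}{\bm}
\newcommand{\1}{\mathbf{1}}
\newcommand{\norm}[1]{\|{#1}\|_{\infty}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{Testing extreme-value dependence from low-dimensional margins: the square-root threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In more than a few dimensions, max-stability is commonly assessed on pairs, triples or other small sets of variables. We determine what such checks can establish about the whole copula. For any family of margins, the largest uniform distance to the extreme-value class of a copula that is max-stable on these margins equals, up to a factor 24, the value of a finite linear program. For the family of all $k$-variate margins in dimension $d\to\infty$, this distance tends to one if and only if $k/\sqrt d\to0$, and to zero if and only if $k/\sqrt d\to\infty$. Its logarithm is asymptotic to $-k^2/(2d)$ when $\sqrt d\ll k\ll d$. The worst-case factor by which max-stable extrapolation misjudges an exceedance probability is within one of $d/k^2$. For small $\varepsilon$ and $\{17d\log(1/\varepsilon)\}^{1/2}\le k\le d/4$, the number of $k$-variate margins needed to guarantee distance $\varepsilon$ is $\varepsilon^{-\Theta(d/k)}$. Finally, if the margins are those of a frailty model with $m$ latent factors, such as the Gumbel--Hougaard or Reich--Shaby model, then $k$ of order $\min\{m,(m\log d)^{1/2}\}$ suffices for any fixed accuracy, while order $\sqrt m$ can be necessary.
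\end{abstract}

\section{Introduction}

Consider a random vector $\vec X=(X_1,\dots,X_d)$ whose components have continuous distributions, and let $C$ be its copula. For an integer $r\ge1$, the componentwise maximum of $r$ independent copies of $\vec X$ has copula
$$
C^{(r)}(\vec u)=\{C(u_1^{1/r},\dots,u_d^{1/r})\}^r,\qquad \vec u\in[0,1]^d.
$$
If $C^{(r)}=C$ for every $r$, then $C$ is called {\em max-stable}, or an {\em extreme-value} copula \citep{GudSeg10}. This property allows the dependence observed between annual maxima to be carried over to maxima over a century.

Bivariate tests of max-stability go back to \citet{GhoKhoRiv98} and \citet{BenGenNes09}. \citet{KojSegYan11} obtained tests in arbitrary dimension by comparing empirical versions of $C^{(r)}$ and $C$; later work is surveyed by \citet{BucKoj14}. In applications, the hypothesis is often examined on small sets of variables. For a geological data set with seven variables, \citet{BenGenNes09} considered the pairs, and \citet{KojSegYan11} three of the triples. The spatial diagnostics of \citet{GabTowWadTaw12} and \citet{BuhKlu16} use sets of sites of a fixed size, as do composite likelihood methods for fitting the models \citep{CasHusGen16}.

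Margins of an extreme-value copula are extreme-value copulas, a fact that \citet{KojSegYan11} offered as a possible reason why their tests gain power with $d$. Our subject is the converse: if the margins that were examined are max-stable, how far can $C$ be from an extreme-value copula? It need not be one, since $k$-wise independent variables need not be independent. That example is reassuring, however. Its copula is within $e^{-\Omega(k)}$ of the independence copula in every dimension \citep{EveEtAl98}, and one might hope that margins of a fixed order always suffice in this approximate sense. We know of no earlier quantitative result on this question for max-stability.

We answer it, up to a constant factor, for every family of margins. For all $k$-variate margins, the critical order is $k\asymp\sqrt d$. Below it, the distance to the extreme-value class can be almost one, and the maxima over finitely many groups of variables can have any limiting joint distribution. Above it, the distance decays at an exponential rate that we identify exactly. We also find how many margins have to be examined, and how many partial observations are needed, and we show that weighted maxima do not offer a cheap substitute for margins. In the opposite direction, when the margins come from a frailty model, the critical order is governed by the number of latent factors. For the Gumbel--Hougaard copula it does not grow with $d$ at all.

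The combinatorial ingredient is the theory of approximate inclusion--exclusion of \citet{LinNis90}, which concerns two arbitrary systems of events. Two steps connect it with max-stability. The first is an extension result: the max-stable margins of any copula are margins of a single extreme-value copula. The second turns any two systems of events with matching low-order probabilities into a copula that is exactly max-stable on the corresponding margins, at all levels, but not jointly. The result on frailty models needs a separate argument.

Section~\ref{incl} collects the facts on inclusion--exclusion. The main bounds are described in Section~\ref{description}, and the cost of implementing tests based on margins is studied in Section~\ref{implementation}. Section~\ref{latent} treats frailty models. Numerical illustrations and open questions follow in Section~\ref{illustrations}. Proofs are in the appendices.

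Throughout, $[d]=\{1,\dots,d\}$ with $d\ge2$, operations on vectors are componentwise, and $C_J$ is the margin of $C$ on $J\subseteq[d]$. The class of extreme-value copulas of the appropriate dimension is $\EV$. Departure from it is measured by
$$
\dist(C)=\inf_{D\in\EV}\norm{C-D}\qquad\mbox{or}\qquad\Delta(C)=\norm{C^{(2)}-C}.
$$
Since $\norm{C^{(2)}-D^{(2)}}\le2\norm{C-D}$, we have $\Delta(C)\le3\dist(C)$. We use the standard representation of the members of $\EV$ as $D(e^{-\vec x})=e^{-\ell(\vec x)}$, where $\ell(\vec x)=\Ex(\max_jx_jW_j)$ for nonnegative random variables $W_j$ with mean one. The set of copulas and its subset $\EV$ are compact for the uniform norm.

\section{Approximate inclusion--exclusion}
\label{incl}

A {\em design} is a family $\FF$ of subsets of $[d]$ whose union is $[d]$. Two laws $\mu_0$ and $\mu_1$ of a random set $S\subseteq[d]$ {\em agree on} $\FF$ if they give $S\cap J$ the same law for every $J\in\FF$. Put
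$$
\delta(\FF)=\max\{\mu_0(S=\emptyset)-\mu_1(S=\emptyset):\mu_0,\mu_1\mbox{ agree on }\FF\},\qquad\kappa(\FF)=\frac1{1-\delta(\FF)}.
$$
The maximum is a finite linear program, and its value is less than one because $\FF$ covers $[d]$. Let $\VV$ be the span of the functions of $S$ that depend only on $S\cap J$ for some $J\in\FF$. Duality between the uniform norm and the $\ell^1$ norm gives
\begin{equation}
\label{dual}
\delta(\FF)=2\min_{q\in\VV}\max_{S\subseteq[d]}|\1(S=\emptyset)-q(S)|;
\end{equation}
see also \citet{BogEtAl16}.

Suppose that $\mu_0,\mu_1$ agree on $\FF$ and $\mu_0(S=\emptyset)>\mu_1(S=\emptyset)$. Removing the mass $\mu_1(S=\emptyset)$ from the empty set in both laws and renormalizing preserves agreement. Hence the difference of the two probabilities is at most $\delta(\FF)\mu_1(S\ne\emptyset)$. In particular, if $\delta(\FF)>0$, an optimal pair satisfies
\begin{equation}
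\label{optimal}
\mu_0(S\ne\emptyset)=1/\kappa(\FF),\qquad\mu_1(S\ne\emptyset)=1.
\end{equation}
If $\vec U$ has distribution function $C$, the set $\{j:U_j>u_j\}$ is empty with probability $C(\vec u)$. The same remark therefore shows that two copulas with $C_J=C'_J$ for all $J\in\FF$ satisfy
\begin{equation}
\label{compare}
C(\vec u)-C'(\vec u)\le\delta(\FF)\{1-C'(\vec u)\},\qquad\vec u\in[0,1]^d.
\end{equation}

When $\FF$ consists of all sets of size $k$, we write $\delta(d,k)$ and $\kappa(d,k)$. By averaging over permutations, the optimal pair can then be taken exchangeable, and $q$ in~(\ref{dual}) can be taken to be a polynomial of degree at most $k$ in $|S|$. Let
$$
I(p)=\tfrac12\{(1+p)\log(1+p)+(1-p)\log(1-p)\}=\int_0^p\artanh y\,\dd y,\qquad0\le p<1.
$$

\begin{lem}
\label{estimates}
Let $1\le k<d$.
\begin{enumerate}
\item[(a)] $|\kappa(d,k)-d/k^2|\le1$.
\item[(b)] $\delta(d,k)\le2e^{-k^2/(2d)}$. If $k\le d/2$, then $\delta(d,k)\ge c_0e^{-3k^2/(2d)}$ for an absolute constant $c_0>0$.
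\item[(c)] If $k^2/d\to\infty$, then $\log\delta(d,k)\sim-d\,I(k/d)$.
\end{enumerate}
\end{lem}

Up to constants, (a) is due to \citet{LinNis90}, and (b) to \citet{BuhEtAl99}, after work of \citet{KahLinSam96}. As we want the constants, a proof is given in Appendix~\ref{proof_lemma}.

\section{Description of the bounds}
\label{description}

For a design $\FF$, let
$$
\EV(\FF)=\{C:C_J\in\EV\mbox{ for all }J\in\FF\},\qquad\rho(\FF)=\max_{C\in\EV(\FF)}\dist(C).
$$
The maximum is attained by compactness. For the design of all sets of size $k$, we write $\EV(d,k)$ and $\rho(d,k)$.

To bound $\rho(\FF)$ from above, we need an extreme-value copula with which to compare $C$. The limit of $C^{(r)}$ is not available, because $C$ need not belong to any domain of attraction. The following result supplies a substitute.

\begin{prop}
\label{extension}
For every copula $C$, there is a $D\in\EV$ such that $D_J=C_J$ simultaneously for all $J$ for which $C_J\in\EV$.
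\end{prop}

An analogous fact for pairwise tail dependence coefficients is due to \citet{FieStrSch17}. Here entire margins are matched.

The lower bounds come from a time-dependent version of the shock model of \citet{MarOlk67}. Let $\mu_0,\mu_1$ have the same inclusion probabilities $a_j=\mu_0(j\in S)=\mu_1(j\in S)$, and let $w:(0,\infty)\to\{0,1\}$ be measurable. At each point $t_i$ of a unit-rate Poisson process on $(0,\infty)$, draw independently a set $S_i$ from $\mu_{w(t_i)}$. Put
\begin{equation}
\label{shock}
T_j=\min\{t_i:j\in S_i\},\qquad U_j=e^{-a_jT_j}.
\end{equation}
If $a_j=0$, let $U_j$ be an independent uniform variable instead. The distribution function $C^w$ of $\vec U$ is a copula. It is max-infinitely divisible, because the Poisson process can be split into any number of independent identically distributed parts. For constant $w$ it is a Marshall--Olkin copula, and hence belongs to $\EV$. If $\mu_0,\mu_1$ agree on $\FF$, then the law of the points $(t_i,S_i\cap J)$ does not depend on $w$ for $J\in\FF$. Thus $C^w\in\EV(\FF)$ for {\em every} $w$, although the rate of nonempty shocks changes with time.

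The next result, proved like the others of this section in Appendix~\ref{proofs}, shows that these two constructions match.

\begin{thm}
\label{general}
Let $\FF$ be any design.
\begin{enumerate}
\item[(i)] We have
$$
\delta(\FF)/24\le\rho(\FF)\le\delta(\FF).
$$
The lower bound holds even among max-infinitely divisible copulas.
\item[(ii)] For all $C\in\EV(\FF)$, all integers $r\ge1$ and all $\vec u\ne(1,\dots,1)$,
$$
\frac1{\kappa(\FF)}\le\frac{1-C^{(r)}(\vec u)}{1-C(\vec u)}\le\kappa(\FF).
$$
These two constants are the infimum and the supremum of the ratio over $C$, $r$ and $\vec u$.
\item[(iii)] Suppose that the data are mutually independent samples of size $n$, one from each margin in $\FF$, and let $\varepsilon>0$. Uniformly consistent tests of $C\in\EV$ against $\dist(C)\ge\varepsilon$ exist if and only if $\varepsilon>\rho(\FF)$.
\end{enumerate}
\end{thm}

In (ii), the numerator is the probability that at least one of the maxima over $r$ periods exceeds its $u_j$-quantile. The denominator is the value that max-stability predicts for that probability. So $\kappa(\FF)$ is exactly the worst-case factor by which the extrapolation can be wrong.

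When $k$ is small compared with $\sqrt d$, the freedom in choosing $w$ has a much stronger consequence. On the unit Fr\'echet scale $Y_j=-1/\log U_j$, the maxima of a max-stable vector over disjoint groups of coordinates are Fr\'echet distributed and jointly max-stable. Neither property survives in any form.

\begin{prop}
\label{universal}
Fix an integer $p\ge1$, and let $d\to\infty$ with $k^2/d\to0$. There are disjoint sets $B_1,\dots,B_p\subseteq[d]$ and constants $b_d>0$ with the following property. For every probability law $G$ on $(0,\infty)^p$, there are copulas in $\EV(d,k)$, whose $k$-variate margins do not depend on $G$, under which
$$
b_d^{-1}\Big(\max_{j\in B_1}Y_j,\dots,\max_{j\in B_p}Y_j\Big)
$$
converges in distribution to $G$.
\end{prop}

We can now state the threshold result.

\begin{thm}
\label{threshold}
For $1\le k<d$,
$$
\rho(d,k)\le\min\Big\{\frac d{d+k^2},\ 2e^{-k^2/(2d)}\Big\},
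$$
and the worst-case extrapolation factor lies between $d/k^2-1$ and $d/k^2+1$. As $d\to\infty$,
$$
\rho(d,k)\to1\iff k/\sqrt d\to0,\qquad\qquad\rho(d,k)\to0\iff k/\sqrt d\to\infty.
$$
In the second case $\log\rho(d,k)\sim-d\,I(k/d)$. If also $k=o(d)$, this reads
$$
\rho(d,k)=\exp\Big[-\{1+o(1)\}\frac{k^2}{2d}\Big].
$$
\end{thm}

The singular components of Marshall--Olkin copulas play no role. By Lemma~\ref{smoothing} in Appendix~\ref{proofs}, the examples can be approximated uniformly by copulas whose margins on $\FF$ belong to the asymmetric logistic family of \citet{Taw90}. These margins satisfy the smoothness condition of \citet{KojSegYan11}. Even with complete data, a test applied to one of them has exactly its distribution under a null model, so a Bonferroni combination of valid marginal tests has power at most its nominal level.

\section{Implementation of tests based on margins}
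\label{implementation}

Above the threshold, it is not necessary to examine all $\binom dk$ margins. On the other hand, max-stability of a margin can only be checked up to sampling error. The following result, proved in Appendix~\ref{proof_cost}, shows that the number of margins and the required precision are both governed by $d/k$.

\begin{thm}
\label{cost}
There is an absolute constant $\varepsilon_0>0$ such that the following holds whenever $0<\varepsilon\le\varepsilon_0$ and $\{17d\log(1/\varepsilon)\}^{1/2}\le k\le d/4$. Put $M_+=\varepsilon^{-72d/k}$ and $M_-=\varepsilon^{-d/(72k)}$.
\begin{enumerate}
\item[(i)] There is a design $\FF$ of at most $M_+$ sets, each of size at most $k$, such that $\rho(\FF)\le\varepsilon$ and, for every copula $C$,
$$
\Delta(C)\le\varepsilon/2+M_+\max_{J\in\FF}\Delta(C_J).
$$
\item[(ii)] Every design of sets of size at most $k$ with $\rho(\FF)\le\varepsilon$ has at least $M_-$ members.
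\item[(iii)] There are a max-infinitely divisible copula $C$ with $\dist(C)\ge\varepsilon$ and $\Delta(C)\ge\varepsilon$, and a $D\in\EV$, such that $C_J$ and $D_J$ are within $1/M_-$ in total variation whenever $|J|\le k$.
\end{enumerate}
\end{thm}

The proof uses a trade-off between the degree and the coefficients of polynomials approximating $\1(S=\emptyset)$, of the kind studied by \citet{BogWil17} and \citet{HuaVio22}.

To express this in terms of sample size, call a {\em record} an independent copy of $\vec X$ of which at most $k$ coordinates are observed. The coordinates may be selected in the light of earlier records. Let $n^*$ be the smallest number of records with which $C\in\EV$ can be tested against $\Delta(C)\ge\varepsilon$ with both error probabilities at most $1/4$, whatever the continuous univariate margins.

\begin{cor}
\label{records}
Under the assumptions of Theorem~\ref{cost}, for an absolute constant $K$,
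$$
\tfrac12\,\varepsilon^{-d/(72k)}\le n^*\le k^3\varepsilon^{-Kd/k}.
$$
The lower bound also holds for the alternative $\dist(C)\ge\varepsilon$, and when the univariate margins are known.
\end{cor}

The upper bound is achieved by the supremum norm of the process of \citet{KojSegYan11} with $r=2$, maximized over the design in~(i). Thus, for fixed $\varepsilon$, margins of order $\sqrt d$ contain the necessary information, but polynomially many records can extract it only if $k$ is at least of order $d/\log d$.

One could try to reduce dimension by aggregating the variables instead of selecting some of them. For a nonnegative $k\times d$ matrix $A$, let $A\odot\vec Y$ have components $\max_jA_{ij}Y_j$. This operation preserves max-stability, and it includes margins, regional maxima and weighted maxima. It does not remove the obstruction.

\begin{prop}
\label{aggregates}
There are absolute constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, and let $A_1,\dots,A_M$ be nonnegative $k\times d$ matrices with $M(d+1)^k\le e^{c\sqrt d}$. Then there is a vector $\vec Y$ with unit Fr\'echet margins such that every $A_l\odot\vec Y$ is max-stable, while the copula $C$ of $\vec Y$ has $\dist(C)\ge1/72$.
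\end{prop}

\section{Models with few latent factors}
\label{latent}

So far the margins were only assumed to be max-stable. More can be concluded when they are those of a particular model. Let $\LL(d,m)$ be the class of copulas of vectors
$$
(\Lambda_1/E_1,\dots,\Lambda_d/E_d),
$$
where the $E_j$ are independent standard exponential variables, independent of $\vec\Lambda$, and the positive random variables $\Lambda_1,\dots,\Lambda_d$ span a linear space of dimension at most $m$. No moments are assumed.

The class $\LL(d,1)$ consists of the frailty copulas of \citet{MarOlk88} with a common frailty, that is, the Archimedean copulas with a completely monotone generator. For extreme-value examples, let $\theta>1$, let $V_1,\dots,V_m$ be independent with Laplace transform $\exp(-t^{1/\theta})$, and put $\Lambda_j=\sum_i\omega_{ij}^\theta V_i$, where $\omega_{ij}\ge0$ and $\sum_i\omega_{ij}=1$. This gives
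\begin{equation}
\label{stable}
\ell(\vec x)=\sum_{i=1}^m\Big\{\sum_{j=1}^d(\omega_{ij}x_j)^\theta\Big\}^{1/\theta}.
\end{equation}
These are the stable mixtures of \citet{FouNolRoo09}. They include the Gumbel--Hougaard copula, for $m=1$, and the spatial model of \citet{ReiSha12} with $m$ knots, observed at any number of sites.

\begin{thm}
\label{frailty}
\begin{enumerate}
\item[(i)] Let $D\in\LL(d,m)$, and let $C$ be any copula with the same $k$-variate margins as $D$. Then
$$
\norm{C-D}\le3\,(5/6)^{\lfloor k/m_*\rfloor},\qquad m_*=\min\{m+1,\ 7(m\log d)^{1/2}\}.
$$
In particular, the same bound holds for $\dist(C)$ if $D\in\EV$.
\item[(ii)] If $d\ge m$ and $k^2/m\to0$, there are $D\in\LL(d,m)\cap\EV$ and copulas $C$ with the same $k$-variate margins as $D$ such that $\dist(C)\to1$.
\item[(iii)] For every $\theta>1$ there is a $c_\theta>0$ such that, whenever $1\le k<d$, some copula $C$ whose $k$-variate margins are all Gumbel--Hougaard with parameter $\theta$ has $\dist(C)\ge c_\theta(2/9)^k$.
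\end{enumerate}
\end{thm}

The critical order for $m$ factors is therefore $\sqrt m$ up to a factor $(\log d)^{1/2}$, and it is bounded in $d$. For the Gumbel--Hougaard family, the worst-case distance decays geometrically in $k$, uniformly in $d$, and no faster.

For constant $\vec\Lambda$, part (i) is the theorem of \citet{EveEtAl98}, which rests on the Bonferroni inequalities. That argument fails for stable frailties, since the moments of the number of exceedances are not bounded in $d$. In Appendix~\ref{proof_frailty}, a few coordinates are set aside to estimate the conditional intensity of exceedances. The thresholds of the other coordinates are then moved by a random amount that makes those moments small.

\section{Discussion and illustrations}
\label{illustrations}

For seven variables, as in the geological example, $\kappa(7,2)=16/7$ and $\kappa(7,3)=7/5$. To see this for pairs, let $|S|$ take the values $0,4$ with probabilities $9/16,7/16$ under $\mu_0$, and $1,7$ with probabilities $7/8,1/8$ under $\mu_1$. The first two moments agree. For triples, use $0,2,7$ with probabilities $6/21,14/21,1/21$ against $1,5$ with probabilities $5/6,1/6$. The matching upper bounds follow from~(\ref{certificate}) below with the polynomials $N(8-N)$ and $30+(N-1)(N-5)(N-6)$. Max-stability of all triples would thus limit the extrapolation error to a factor $1.4$.

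For a network of 100 sites the situation is different. By Theorem~\ref{threshold}, the worst-case factor is at least 24 when all pairs are max-stable, and more than 10 when all triples are. Rejection on a margin is always evidence against max-stability. Acceptance on all small margins says little about joint risk unless it is combined with structure such as that of Section~\ref{latent}. The lower bounds do not apply to tests computed from the full empirical copula, and so give a reason to use such tests when complete observations are available.

Three questions remain open. We do not know whether the factor $(\log d)^{1/2}$ in Theorem~\ref{frailty} is needed. We have not determined the critical order for H\"usler--Reiss margins with an arbitrary variogram. Finally, the upper bound of Corollary~\ref{records} is proved for separation in terms of $\Delta$ only, whereas the lower bound also covers $\dist$.

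\appendix

\section{Proof of Lemma~\ref{estimates}}
\label{proof_lemma}

Let $P_k$ be the Chebyshev polynomial of the first kind of degree $k$. We use the Markov inequalities: a polynomial of degree at most $k$ that is bounded by one on $[-1,1]$ has $i$th derivative bounded there by $P_k^{(i)}(1)$, and $P_k'(1)=k^2$ \citep{Riv90}.

\begin{proof}[\bf Proof of (a)]
Write $\kappa=\kappa(d,k)$ and $\delta=\delta(d,k)$. If $Q$ has degree at most $k$, vanishes at $0$ and is positive on $[d]$, then $Q(|S|)$ has the same mean under the two laws in~(\ref{optimal}). Hence
\begin{equation}
\label{certificate}
\kappa\le\max_{[d]}Q\,/\min_{[d]}Q.
\end{equation}
Let $a=\artanh(d^{-1/2})$, so that $\cosh2a=(d+1)/(d-1)$. The choice
$$
Q(N)=\cosh(2ka)-P_k\{(d+1-2N)/(d-1)\}
$$
gives $\kappa\le\coth^2(ka)\le1+(ka)^{-2}\le1+d/k^2$.

For the other direction we argue as in \citet{NisSze94}. Let $q$ be an optimal polynomial in~(\ref{dual}), and put $Q=\{q(0)-q\}/\{q(0)-\delta/2\}$. Since $q(0)\ge1-\delta/2$, we have $Q(0)=0$ and $1\le Q\le\kappa$ on $[d]$. Let $H=\max_{[0,d]}|Q'|\ge1$. The range of $Q$ on $[0,d]$ has length at most $\kappa+H$, so Markov's inequality gives $H\le k^2(\kappa+H)/d$. Hence $\kappa\ge d/k^2-1$.
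\end{proof}

\begin{proof}[\bf Proof of (b) and (c)]
We use discrete Chebyshev polynomials, which appear in a related context in \citet{Wil22}. The orthonormal polynomials $p_0,\dots,p_d$ for counting measure on $\{0,\dots,d\}$ satisfy
$$
p_i(0)^2=\frac{(2i+1)(d!)^2}{(d-i)!\,(d+i+1)!}
$$
\citep[Section~2.8]{Sze75}. Let $g_k$ be the residual of the least squares approximation of $\1(N=0)$ by polynomials of degree at most $k$. By induction on $k$,
$$
R_k:=g_k(0)=\|g_k\|_2^2=1-\sum_{i=0}^kp_i(0)^2=\prod_{i=0}^k\frac{1-y_i}{1+y_i},\qquad y_i=\frac{2i+1}{2d+1}.
$$
It follows that
\begin{equation}
\label{Rk}
R_k\le\exp\{-2(k+1)^2/(2d+1)\}\le e^{-k^2/d}.
\end{equation}
Since $\norm{g_k}\le\|g_k\|_2$, (\ref{dual}) gives $\delta\le2R_k^{1/2}$, and the upper bound in (b) follows.

Let $0\le l<d-k$ and $\phi=\sum_{i\le l}p_i(0)p_i/(1-R_l)$. Then $\phi(0)=1$ and $\|\phi\|_2^2=1/(1-R_l)$. The function $\nu=g_{k+l}\phi$ is orthogonal to all polynomials of degree at most $k$. Testing the optimal approximation in~(\ref{dual}) against $\nu$ gives $\nu(0)\le\|\nu\|_1\delta/2$. By the Cauchy--Schwarz inequality,
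\begin{equation}
\label{lower}
\delta\ge2\{R_{k+l}(1-R_l)\}^{1/2}.
\end{equation}
For $k\le d/2$, take $l=\lfloor\sqrt d/4\rfloor$. Then $1-R_l\ge1-e^{-1/24}$ by~(\ref{Rk}). For $i\le k+l$ we have $y_i\le5/6$, and thus $(1-y_i)/(1+y_i)\ge e^{-3y_i}$. Therefore
$$
R_{k+l}\ge\exp\{-3(k+l+1)^2/(2d)\}\ge\exp(-3k^2/d-6),
$$
which completes the proof of (b).

With the same $l$, we have $\log(R_k/R_{k+l})=O(1+k/\sqrt d)$. For $k>d/2$, take $l=0$ in~(\ref{lower}), where $1-R_0=1/(d+1)$. In both cases $\log\delta=\frac12\log R_k+o(k^2/d)$ as $k^2/d\to\infty$. Finally, $-\frac12\log R_k=\sum_{i\le k}\artanh y_i$ and $i/d\le y_i\le(i+1)/d$, so
$$
0\le-\tfrac12\log R_k-d\,I(k/d)\le2\artanh y_k.
$$
The right side is bounded for $k\le d/2$, and is always at most $\log(2d)$. As $d\,I(k/d)\ge k^2/(2d)$, this proves (c).
\end{proof}

\section{Proofs of the results of Section~\ref{description}}
\label{proofs}

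\begin{proof}[\bf Proof of Proposition~\ref{extension}]
Let $\vec Y$ have copula $C$ and unit Fr\'echet margins. For $0<a<1$ we have $\Ex(Y_j^a)=\Gamma(1-a)$, so
$$
\ell_a(\vec x)=\Ex\big(\max_jx_jY_j^a\big)/\Gamma(1-a)
$$
defines a copula $D_a\in\EV$. For max-stable $\vec Y$ this is a known power transformation \citep{FouMerNol13}, but the definition makes sense for every $C$.

Suppose that $C_J(e^{-\vec x})=\exp\{-\ell_J(\vec x)\}$ is an extreme-value copula, and let $\vec x$ be supported on $J$. Then $\max_jx_j^{1/a}Y_j$ is distributed as $\ell_J(\vec x^{1/a})$ times a unit Fr\'echet variable. Taking its moment of order $a$ gives
$$
\ell_a(\vec x)=\{\ell_J(\vec x^{1/a})\}^a\to\ell_J(\vec x),\qquad a\uparrow1.
$$
By compactness, $D_a$ has a limit point in $\EV$ as $a\uparrow1$, and any limit point has the required margins.
\end{proof}

We next record two properties of the shock model~(\ref{shock}).

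\begin{lem}
\label{switch}
Let $\mu_0,\mu_1$ have the same inclusion probabilities. Let $C=C^w$ with $w(t)=\1(t>1)$, and let $D\in\EV$ correspond to $w\equiv1$.
\begin{enumerate}
\item[(a)] If $\mu_0(S\cap B=\emptyset)-\mu_1(S\cap B=\emptyset)=\eta\ge0$ for some $B\subseteq[d]$, then $\Delta(C)\ge\eta/8$ and $\dist(C)\ge\eta/24$.
\item[(b)] The total variation distance between $C_J$ and $D_J$ is at most that between the laws of $S\cap J$ under $\mu_0$ and $\mu_1$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $h_i=\mu_i(S\cap B\ne\emptyset)$. Let $u_j=e^{-2a_j}$ for $j\in B$, and $u_j=1$ otherwise. Computing the probability that no shock meets $B$ before time 1, respectively 2, gives $C(\vec u^{1/2})=e^{-h_0}$ and $C(\vec u)=e^{-h_0-h_1}$. Hence
$$
\Delta(C)\ge e^{-h_0-h_1}(e^\eta-1)\ge e^{-2}\eta\ge\eta/8,
$$
and (a) follows from $\Delta\le3\dist$. For (b), use the same shock times in the two models and the same sets after time 1. Before time 1, couple the sets $S_i\cap J$ optimally. The expected number of shocks before time 1 is one, so the claim follows by a union bound.
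\end{proof}

\begin{lem}
\label{smoothing}
In~(\ref{shock}), replace $T_j$ by $T_j^\theta=\min\{t_i/W_{ij}:j\in S_i\}$, where the $W_{ij}$ are independent Fr\'echet variables with index $\theta>1$ and mean one. The resulting copula converges uniformly to $C^w$ as $\theta\to\infty$. If $\mu_0,\mu_1$ agree on $\FF$, its margins on $\FF$ are those of a copula of the form~(\ref{stable}) that does not depend on $w$.
\end{lem}

\begin{proof}
Coordinates with $a_j=0$ are unchanged and can be ignored. For $w\equiv1$,
$$
\Pr(\vec T^\theta>\vec x)=\exp\Big\{-\sum_{S\ne\emptyset}\mu_1(\{S\})\,\Ex\max_{j\in S}x_jW_{1j}\Big\}=\exp\Big\{-\sum_{S\ne\emptyset}\mu_1(\{S\})\Big(\sum_{j\in S}x_j^\theta\Big)^{1/\theta}\Big\}.
$$
After standardization this has the form~(\ref{stable}). As before, the univariate margins, and the margins on a design on which $\mu_0,\mu_1$ agree, do not depend on $w$. In particular, $T_j^\theta$ and $T_j$ have the same law. Moreover $T_j^\theta\le T_j/W_{ij}$, where $i$ is the first shock containing $j$, and $W_{ij}\to1$ in probability. Thus $e^{-T_j^\theta}-e^{-T_j}$ is bounded, has mean zero, and has a negative part that tends to zero in probability. It follows that $T_j^\theta\to T_j$ in probability. Weak convergence of copulas is uniform.
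\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{general}]
The upper bound in (i) follows from Proposition~\ref{extension} and~(\ref{compare}). The lower bound is Lemma~\ref{switch}(a) for an optimal pair and $B=[d]$.

If $C\in\EV(\FF)$, the copulas $C$ and $C^{(r)}$ have the same margins on $\FF$. The inequalities in (ii) are then~(\ref{compare}), used in both directions. For sharpness, we may assume that $\kappa=\kappa(\FF)>1$. Take a pair satisfying~(\ref{optimal}), and let $u_j=e^{-a_jr\tau}$ with $\tau>0$. For $C=C^w$ with $w(t)=\1(t>\tau)$,
$$
C^{(r)}(\vec u)=e^{-r\tau/\kappa},\qquad C(\vec u)=e^{-\tau/\kappa-(r-1)\tau}.
$$
The ratio tends to $1/\kappa$ as $\tau\downarrow0$ and then $r\to\infty$. For $w(t)=\1(t\le\tau)$ it tends to $\kappa$ in the same way.

For (iii), suppose first that $\varepsilon\le\rho(\FF)$. A copula attaining $\rho(\FF)$ belongs to the alternative, and by Proposition~\ref{extension} it gives the data the same law as a member of $\EV$. If $\varepsilon>\rho(\FF)$, the continuous function $\max_{J\in\FF}\dist(C_J)$ is positive on the compact set $\{C:\dist(C)\ge\varepsilon\}$, hence at least some $\eta>0$ there. Reject when its value at the marginal empirical copulas exceeds $\eta/2$. This test is uniformly consistent by~(\ref{empirical}) below.
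\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{universal}]
Take disjoint sets $B_i$ of size $d'=\lfloor d/p\rfloor$. By Lemma~\ref{estimates}(a), $\kappa=\kappa(d',k)\to\infty$. Choose an exchangeable optimal pair on $d'$ points, with common inclusion probability $a>0$.

Draw $\vec Z$ from $G$. Given $\vec Z$, run independent shock models on $B_1,\dots,B_p$, using $w(t)=\1(t>\sqrt\kappa/Z_i)$ on $B_i$. Let the remaining coordinates be independent. Any $k$ coordinates include at most $k$ from each $B_i$. Their conditional law is therefore a product of Marshall--Olkin copulas that does not depend on $\vec Z$. This proves the statements about margins.

By~(\ref{optimal}), nonempty shocks on $B_i$ arrive at rate $1/\kappa$ until time $\sqrt\kappa/Z_i$, and at rate one afterwards. The conditional probability of such a shock in the first period is at most $1/(Z_i\sqrt\kappa)\to0$. Hence $\min_{j\in B_i}T_j/\sqrt\kappa\to1/Z_i$ in probability. Since $Y_j=1/(aT_j)$, the result holds with $b_d=1/(a\sqrt\kappa)$.
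\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{threshold}]
Lemma~\ref{estimates}(a) gives $\delta(d,k)\le d/(d+k^2)$. With this, all the statements follow from Theorem~\ref{general} and Lemma~\ref{estimates}, except that $k^2/d\to0$ implies $\rho(d,k)\to1$.

Fix $p\ge3$, and choose $H>1$ so large that $p^{-p/H}>1-2/p$. Let $G$ be the law of a vector with one uniformly chosen coordinate equal to $2H$ and the others equal to $1/2$. Let $C$ be given by Proposition~\ref{universal}. The events
$$
O_i=\Big\{\max_{j\in B_i}Y_j\le b_d\Big\},\qquad O=\Big\{\max_{j\in B_1\cup\dots\cup B_p}Y_j\le Hb_d\Big\}
$$
are lower orthants. Under $C$, their probabilities tend to $1-1/p$ and $0$, respectively. Under any $D\in\EV$, homogeneity and subadditivity of $\ell$ give
$$
{\Pr}_D(O)\ge\prod_{i=1}^p{\Pr}_D(O_i)^{1/H}.
$$
Suppose that $\norm{C-D}\le1-2/p$ along a subsequence. Then $\Pr_D(O_i)\ge1/p-o(1)$, so $\Pr_D(O)\ge p^{-p/H}-o(1)$. This contradicts $\Pr_D(O)\le1-2/p+o(1)$. Hence $\liminf\dist(C)\ge1-2/p$, and $p$ was arbitrary.
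\end{proof}

\section{Proofs of the results of Section~\ref{implementation}}
\label{proof_cost}

\begin{proof}[\bf Proof of Theorem~\ref{cost}]
Put $p=k/d\le1/4$ and $L=\log(1/\varepsilon)$, and take $\varepsilon_0\le e^{-3}$.

(i) Let $s=\lceil16L/p\rceil$, so that $64L\le s\le17L/p\le k$. Partition $[d]$ into $b=\lceil d/\lfloor k/s\rfloor\rceil$ blocks of size at most $k/s$. Then $s<b\le4s/p\le s^2$, and any $s$ blocks contain at most $k$ points. By~(\ref{dual}) and Lemma~\ref{estimates}(b), there is a polynomial $q$ of degree at most $s$ in the number of blocks met by $S$ such that
$$
|q-\1(S=\emptyset)|\le e^{-s^2/(2b)}\le e^{-sp/8}\le\varepsilon^2.
$$
Let $z_l$ indicate that $S$ misses block $l$. As a symmetric multilinear polynomial in the $z_l$,
$$
q=\sum_{i=0}^sc_i\binom bi^{-1}\sum_{H\subseteq[b],\,|H|=i}\ \prod_{l\in H}z_l.
$$
Averaging over independent Bernoulli$(y)$ variables $z_l$ shows that $|\sum_ic_iy^i|\le2$ on $[0,1]$. The Markov inequalities at the endpoint $0$ give $|c_i|\le2\cdot2^iP_s^{(i)}(1)/i!$. Hence $W:=\sum_i|c_i|\le2P_s(3)\le2\cdot6^s$.

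Thus $q$ is the mean of a random function $\pm W\1(S\cap J=\emptyset)$, where $J$ is a union of at most $s$ blocks. Let $\tilde q$ be the average of $M=\lceil2(b+2)W^2\varepsilon^{-4}\rceil$ independent copies of that function. By Hoeffding's inequality and a union bound over the $2^b$ values of $\vec z$, the probability that $\norm{\tilde q-q}>\varepsilon^2$ is at most $2^{b+1}e^{-(b+2)}<1$. Fix a realization with $|\tilde q-\1(S=\emptyset)|\le2\varepsilon^2$, and let $\FF$ consist of its nonempty sets $J$ and the $b$ blocks. Since $s\ge64L\ge192$,
$$
\max(W,|\FF|)\le10s^2\,36^se^{s/16}\le e^{4s}\le M_+.
$$
Evaluating $\tilde q$ at the exceedance sets of two copulas $C$ and $C'$ and taking expectations gives
$$
\norm{C-C'}\le4\varepsilon^2+W\max_{J\in\FF}\norm{C_J-C'_J}.
$$
Here $4\varepsilon^2\le\varepsilon/2$. Take for $C'$ the copula of Proposition~\ref{extension} to get $\rho(\FF)\le\varepsilon$, and take $C'=C^{(2)}$ to get the inequality for $\Delta$.

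(ii) Now let $b=\lfloor L/(12p^2)\rfloor$ and $s=\lfloor2pb\rfloor$. Then $L/(24p^2)\le b\le d$ and $1\le s\le b/2$. By Lemma~\ref{estimates}(b),
$$
\delta(b,s)\ge c_0e^{-6p^2b}\ge c_0\varepsilon^{1/2}>24\varepsilon
$$
if $\varepsilon_0$ is small enough. Let $B$ be a uniformly random subset of $[d]$ of size $b$. The Chernoff bound, which remains valid for sampling without replacement \citep{Hoe63}, gives
\begin{equation}
\label{chernoff}
\Pr(|B\cap J|>s)\le e^{-pb/3}\le1/M_-,\qquad|J|\le k.
\end{equation}
If $|\FF|<M_-$, some $B$ therefore meets every $J\in\FF$ in at most $s$ points. An exchangeable optimal pair for $\delta(b,s)$, placed on this $B$, agrees on $\FF$. So $\delta(\FF)>24\varepsilon$, and $\rho(\FF)>\varepsilon$ by Theorem~\ref{general}.

(iii) Average the pair just described over the random set $B$. The two resulting laws have the same inclusion probabilities, since $s\ge1$, and their masses at the empty set still differ by $\delta(b,s)$. By~(\ref{chernoff}), the two laws of $S\cap J$ are within $1/M_-$ in total variation for $|J|\le k$. Apply Lemma~\ref{switch}.
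\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{records}]
Take $C$ and $D$ from Theorem~\ref{cost}(iii), with uniform margins. Couple the two experiments one record at a time, using the same selection of coordinates as long as the records coincide. The total variation distance after $n$ records is at most $n/M_-$. A test with both errors at most $1/4$ requires it to be at least $1/2$. This proves the lower bounds.

For the upper bound, let $C_n$ be the empirical copula of $n$ observations from a copula $C$ of dimension at most $k$. Let $G_n$ be the empirical distribution function of the underlying uniform vectors, and $\eta=\norm{G_n-C}$. Each rank divided by $n+1$ is within $\eta+1/n$ of the corresponding uniform variable, so $\norm{C_n-C}\le\eta+k(\eta+1/n)$. Lower orthants have Vapnik--Chervonenkis dimension at most $k$, whence $\Ex(\eta)=O\{(k/n)^{1/2}\}$ with an absolute constant \citep[Theorems~2.6.7 and~2.14.1]{vanWel96}. With the bounded differences inequality, we obtain an absolute constant $K_1$ such that, for $0<\beta<1$,
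\begin{equation}
\label{empirical}
\Pr\Big[\norm{C_n-C}>K_1k\Big\{\frac{k+\log(1/\beta)}n\Big\}^{1/2}\Big]\le\beta.
\end{equation}

Collect $n$ records on each set of the design in Theorem~\ref{cost}(i). By~(\ref{empirical}) with $\beta=1/(4M_+)$, a value of $n$ of order $k^2(k+\log M_+)M_+^2/\varepsilon^2$ makes all the empirical copulas $C_{n,J}$ accurate to $\varepsilon/(13M_+)$ with probability at least $3/4$. On that event $|\Delta(C_{n,J})-\Delta(C_J)|<\varepsilon/(4M_+)$ for all $J\in\FF$. Now $\max_J\Delta(C_J)$ is zero under the null hypothesis and at least $\varepsilon/(2M_+)$ under the alternative. So it suffices to reject when $\max_J\Delta(C_{n,J})>\varepsilon/(4M_+)$. At most $nM_+$ records are used.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{aggregates}]
We use the following bound on the approximate rank of set disjointness \citep{Raz03,She11}. There is a $c_1>0$ such that, for large $d$, every real matrix whose entries are within $1/3$ of those of $\{\1(S\cap B=\emptyset)\}_{B,S\subseteq[d]}$ has rank at least $e^{c_1\sqrt d}$.

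Let $\1_S$ be the indicator vector of $S$. Each map $S\mapsto A_l\odot\1_S$ takes at most $(d+1)^k$ values. Let $\VV$ be spanned by the indicators of the level sets of these maps and by the functions $\1(j\in S)$. It contains the constants. For $c=c_1/2$ and large $d$, its dimension is at most $M(d+1)^k+d<e^{c_1\sqrt d}$. Hence, for some $B$, the function $\1(S\cap B=\emptyset)$ is at uniform distance more than $1/3$ from $\VV$. By the duality behind~(\ref{dual}), there are laws $\mu_0,\mu_1$ that give the same mean to every member of $\VV$ and satisfy
$$
\mu_0(S\cap B=\emptyset)-\mu_1(S\cap B=\emptyset)>2/3.
$$
Mix each of them, with weight $1/2$, with the law of $[d]\setminus S$ under $\mu_0$. The means on $\VV$ still agree, the difference above exceeds $1/3$, and all inclusion probabilities are now $1/2$. Lemma~\ref{switch}(a) gives a shock model with $\dist(C)\ge1/72$. In this model $Y_j=2/T_j$, so
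$$
A_l\odot\vec Y=2\max_i\,(A_l\odot\1_{S_i})/t_i.
$$
The law of $A_l\odot\1_S$ is the same under $\mu_0$ and $\mu_1$. Thus $A_l\odot\vec Y$ has the same law as in the model with constant $w$, where it is max-stable.
\end{proof}

\section{Proof of Theorem~\ref{frailty}}
\label{proof_frailty}

In this appendix $T_j=E_j/\Lambda_j$ and $\psi_j(t)=\Ex(e^{-t\Lambda_j})$, so that $D$ is the distribution function of $(\psi_j(T_j))_j$. If $\vec U$ has distribution function $C$, put $T_j'=\psi_j^{-1}(U_j)$. For $\vec u\in(0,1]^d$ and $t_j=\psi_j^{-1}(u_j)$, we have $D(\vec u)=\Pr(\vec T>\vec t)$ and $C(\vec u)=\Pr(\vec T'>\vec t)$. Call a function {\em $k$-local} if it is a finite sum of bounded measurable functions, each depending on at most $k$ coordinates. If $C$ and $D$ have the same $k$-variate margins, such a function has the same mean at $\vec T$ and at $\vec T'$.

\begin{proof}[\bf Proof of (i)]
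Fix $\vec t$ and an integer $s\ge1$. It suffices to show that $|C(\vec u)-D(\vec u)|\le3(5/6)^s$ whenever $k\ge s(m+1)$ or $k\ge7s(m\log d)^{1/2}$. Let $H_1=\{j:t_j>0\}$, and assume for the moment that $|H_1|>sm$.

{\em Step 1: choice of the coordinates set aside.} Given $H_i$, put $\lambda_i=\sum_{j\in H_i}t_j\Lambda_j$. By Carath\'eodory's theorem for cones, applied in the span of the $\Lambda_j$, there are a set $J_i\subseteq H_i$ with $1\le|J_i|\le m$ and constants $v_j>0$ such that
$$
\lambda_i=\sum_{j\in J_i}v_j\Lambda_j\qquad\mbox{almost surely}.
$$
Put $H_{i+1}=H_i\setminus J_i$. Doing this for $i=1,\dots,s$ produces disjoint deterministic sets $J_1,\dots,J_s$, and random variables $\lambda_1\ge\dots\ge\lambda_{s+1}>0$.

{\em Step 2: two bounding functions.} Define the following functions of $\vec T$:
$$
\tau_i=\min_{j\in J_i}\frac{T_j-t_j}{v_j},\qquad\sigma=\min\Big(1,\frac15\sum_{i=1}^s\tau_i\Big),\qquad N=\sum_{j\in H_{s+1}}\1(T_j\le\sigma t_j).
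$$
Let $A$ be the event that all $\tau_i$ are positive. By the Bonferroni inequalities, the sums $\sum_i(-1)^i\binom Ni$ over $0\le i\le s-1$ and over $0\le i\le s$ lie on opposite sides of $\1(N=0)$, in an order that depends only on the parity of $s$. Denote them by $\beta_-\le\beta_+$, so that $\beta_+-\beta_-=\binom Ns$. Put
$$
f_+=\1_A\,\beta_+,\qquad f_-=\1_A\,\1(\sigma=1)\,\beta_-.
$$
Since $\sigma\le1$, we have, at every point of $(0,\infty)^d$,
\begin{equation}
\label{sandwich}
f_-\le\1(\vec T>\vec t)\le f_+,\qquad f_+-f_-\le\1_A\binom Ns+\1_A\,\1(\sigma<1,N=0).
\end{equation}

{\em Step 3: the mean gap under $D$.} Condition on $\vec\Lambda$. The event $A$ has probability $e^{-(\lambda_1-\lambda_{s+1})}$. Given $A$, lack of memory shows that the $\tau_i$ are independent exponential variables with rates $\lambda_i$, independent of the coordinates in $H_{s+1}$. Hence $\gamma=\sum_{i\le s}\lambda_i\tau_i$ has the gamma law with shape $s$ and scale one. Since the $\lambda_i$ decrease,
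$$
\sigma\lambda_{s+1}\le\gamma/5,\qquad\mbox{and}\qquad\sigma\lambda_1\ge\gamma/5\ \mbox{ if }\sigma<1.
$$
Given also $\sigma$, the count $N$ is a sum of independent indicators with total mean at most $\sigma\lambda_{s+1}$. So $\binom Ns$ has conditional mean at most $(\sigma\lambda_{s+1})^s/s!$. The first term on the right of~(\ref{sandwich}) therefore has mean at most
$$
\frac{\Ex(\gamma^s)}{5^ss!}=5^{-s}\binom{2s-1}s\le(4/5)^s.
$$
The second term has conditional mean
$$
\Ex\big\{e^{-(\lambda_1-\lambda_{s+1})-\sigma\lambda_{s+1}}\1(\sigma<1)\mid A,\vec\Lambda\big\}\le\Ex\big\{e^{-\sigma\lambda_1}\1(\sigma<1)\mid A,\vec\Lambda\big\}\le\Ex(e^{-\gamma/5})=(5/6)^s.
$$
Neither bound involves $\vec\Lambda$. Thus $\Ex\{f_+(\vec T)-f_-(\vec T)\}\le2(5/6)^s$, and~(\ref{sandwich}) gives
\begin{equation}
\label{gap}
|C(\vec u)-D(\vec u)|\le2(5/6)^s+\max_\pm|\Ex f_\pm(\vec T')-\Ex f_\pm(\vec T)|.
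\end{equation}

{\em Step 4: locality.} Expand $\binom Ni$ as the sum, over $B\subseteq H_{s+1}$ with $|B|=i$, of $\prod_{j\in B}\1(T_j\le\sigma t_j)$. This shows that $f_\pm$ are $s(m+1)$-local. If $k\ge s(m+1)$, the last term in~(\ref{gap}) therefore vanishes.

Suppose instead that $k\ge7s(m\log d)^{1/2}$. Put $l=\lceil3s(m\log d)^{1/2}\rceil$, so that $l+2s\le k$. Split each term of the expansion according to the indices $j_i\in J_i$ that attain the minima $\tau_i$, choosing the smallest index in case of ties. This writes each of $f_\pm$ as a signed sum of at most $d^{2s}$ products of two indicators. The first indicator depends only on the at most $2s$ coordinates in $B\cup\{j_1,\dots,j_s\}$. The second states that $j_1,\dots,j_s$ are the selected indices. It says that none of fewer than $sm$ events occurs, each comparing some $j\in J_i$ with $j_i$.

By~(\ref{dual}) and Lemma~\ref{estimates}(b), the second indicator is within $e^{-l^2/(2sm)}$, everywhere, of a polynomial of degree at most $l$ in the indicators of these events; for $l\ge sm$ it is such a polynomial. Substituting the polynomial makes the product $(l+2s)$-local. The last term in~(\ref{gap}) is thus at most
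$$
2d^{2s}e^{-l^2/(2sm)}\le2d^{-5s/2}\le(5/6)^s,
$$
as required.

It remains to treat $|H_1|\le sm$. If $k\ge sm$, then $C(\vec u)=D(\vec u)$. Otherwise we are in the second case, with $l\le k<sm$. The same polynomial approximation, applied to the events $\{T_j\le t_j\}$, $j\in H_1$, gives $|C(\vec u)-D(\vec u)|\le2e^{-l^2/(2sm)}\le(5/6)^s$.
\end{proof}

\begin{proof}[\bf Proof of (ii)]
In dimension $m-1$, take the copulas from the proof of Theorem~\ref{threshold}, with $p\to\infty$ slowly enough that their distance to $\EV$ tends to one. Apply Lemma~\ref{smoothing} to each block, conditionally on $\vec Z$, with $\theta$ so large that the copula changes by at most $1/m$. Its $k$-variate margins are now those of a product of copulas of the form~(\ref{stable}) with the same $\theta$. This product is again of that form. It belongs to $\LL(m-1,m-1)\cap\EV$, because $m-1$ random variables span a space of dimension at most $m-1$.

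Append $d-m+1$ independent coordinates to both copulas. They correspond to $\Lambda_j=1$, which increases the dimension of the span by at most one. Appending coordinates cannot decrease the distance to $\EV$.
\end{proof}

\begin{proof}[\bf Proof of (iii)]
The Gumbel--Hougaard copula corresponds to $T_j=E_j/V$, where $V$ has Laplace transform $\psi(t)=\exp(-t^{1/\theta})$. The event $A=\{\log(3/2)\le2^\theta V\le\log2\}$ has positive probability. On $A$, give $(e^{-E_1},\dots,e^{-E_{k+1}})$ the Farlie--Gumbel--Morgenstern copula $\prod_jv_j\{1-\prod_j(1-v_j)\}$, and leave everything else unchanged. Any $k$ of the $E_j$ remain independent standard exponential variables given $V$. So the resulting copula $C$ has the required $k$-variate margins.

Let $u_j=e^{-1}$ for $j\le k+1$ and $u_j=1$ otherwise. With $h(v)=\{e^{-v}(1-e^{-v})\}^{k+1}$, put $g_1=\Ex\{h(V)\1_A\}$ and $g_2=\Ex\{h(2^\theta V)\1_A\}$. Then
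$$
C(\vec u)=\psi(k+1)-g_1,\qquad C(\vec u^2)=\{\psi(k+1)\}^2-g_2.
$$
The function $h$ increases on $[0,\log2]$, so $g_1\le g_2$ and $g_2\ge(2/9)^{k+1}\Pr(A)$. Since $\psi(k+1)\le1/e$,
$$
3\dist(C)\ge\Delta(C)\ge\{C(\vec u)\}^2-C(\vec u^2)\ge(1-2/e)\,(2/9)^{k+1}\Pr(A).
$$
As $\Pr(A)$ depends only on $\theta$, the proof is complete.
\end{proof}

\end{document}
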